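\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ilo}{\underline{I}}
\newcommand{\Ihi}{\overline{I}}
\newcommand{\Isn}{I_{SN}}

\title{Type III Responses in Hybrid Neuron Models:\\ A Short Proof of Slope Detection and a Corrected\\ Theorem on Post-Inhibitory Facilitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rubin, Signerska-Rynkowska and Touboul stated two theorems on transient inputs to the neuron model $v'=F(v)-w+I$, $w'=bv-cw$ with $F$ convex, one on \emph{slope detection} and one on \emph{post-inhibitory facilitation} (PIF). Under their assumptions, we give a short proof of the full slope detection theorem, with weaker restrictions on the amplitude and an explicit condition for spiking. The PIF theorem is false as stated, and we give two kinds of counterexample. We prove a corrected version by scalar comparison. It concerns \emph{direct} spikes, in which the voltage rises monotonically from the onset of excitation, and it allows several windows of effective delays. In this form, PIF occurs exactly when some pulse weaker than the saddle-node current evokes a direct spike, which is automatic for $b>c^2$. The result extends to all spikes if, for the currents involved, the resting state remains a sink and there is no periodic orbit. If $c=0$ and the resting state is a node, the original statement holds unchanged.
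\end{abstract}

\noindent\textbf{Key words.} Type III excitability, slope detection, post-inhibitory facilitation, Li\'enard equation, comparison principle.

\smallskip
\noindent\textbf{AMS subject classifications.} 34A38, 34C60, 37N25

\section{Introduction}

Hodgkin \cite{hodgkin} sorted axons into three classes by their response to a steady current. Those of the third class, now called Type III, may fire when the current is switched on but do not keep firing. Two kinds of sensitivity to timing are associated with such neurons \cite{dodla,meng}. In \emph{post-inhibitory facilitation} (PIF), an excitation too weak to fire a resting neuron succeeds when it follows an inhibition by a suitable delay. In \emph{slope detection}, a stimulus of given height fires the neuron only if it varies neither too slowly nor too quickly.

Rubin, Signerska-Rynkowska and Touboul \cite{RST} studied both effects in nonlinear adaptive integrate-and-fire models. Their main results are a theorem on PIF \cite[Theorem 3.1]{RST} and a theorem on slope detection \cite[Theorem 4.1]{RST}. We refer throughout to the arXiv version of July 2020. Their argument for PIF constructs a family of threshold curves and follows its tangencies with the post-inhibitory trajectory. Their argument for slope detection treats slow inputs separately for $c>0$ and $c=0$, and obtains a spike through a chain of differential inequalities. We know of no other proofs.

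Here we prove the slope detection theorem at full strength, and slightly more, from one linear differential inequality and continuous dependence on the input (Theorem~\ref{thm:slope}). The PIF theorem cannot be proved at full strength, because it is false (Proposition~\ref{prop:sharp}). The effective delays can form several windows, even in the quartic example of \cite{RST}, and for some parameters there is no bounded window at all.

In its place we prove Theorem~\ref{thm:PIF}, which allows several windows and decides exactly when facilitation occurs. That theorem counts only spikes in which the voltage rises monotonically from the onset of excitation. There are no other spikes in the relevant range of currents if the resting state remains a sink and no periodic orbit exists there (Proposition~\ref{prop:direct}). For $c=0$ and a resting node we recover the original statement.

Section~\ref{sec:model} sets up the model and proves a criterion for spiking. Section~\ref{sec:PIF} treats PIF. Section~\ref{sec:slope}, which depends only on section~\ref{sec:model}, treats slope detection. Section~\ref{sec:discussion} relates the arguments to earlier work.

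\section{Neuron Model and Assumptions}\label{sec:model}

The voltage $v$ and the adaptation variable $w$ obey
\begin{equation}\label{eq:model}
v'=F(v)-w+I,\qquad w'=bv-cw,
\end{equation}
where the input $I$ is a bounded, piecewise continuous function of time. A \emph{spike} is a blow-up of $v$ to $+\infty$ in finite time. The reset that follows it plays no role. We keep the assumptions of \cite{RST}:
\begin{description}
\item[(A1)] $b>0$ and $c\ge0$.
\item[(A2)] $F$ is differentiable and convex (hence $C^1$), $F'<0$ near $-\infty$, and $F>0$ near $+\infty$ with $\int^\infty dv/F(v)<\infty$.
\item[(A3)] For $I=0$ there is an asymptotically stable equilibrium on the left branch of the $v$-nullcline, where $F'<0$. There is no stable periodic orbit.
\end{description}
The last sentence of (A3) is not used in our proofs. By (A2), $F(v)/v\to\infty$ as $v\to\infty$. We translate the equilibrium to the origin $O$, so that $F(0)=0$, $F'(0)<0$, and $F(v)>0$ for $v<0$. Its basin of attraction for $I=0$ is denoted by $\cA$.

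For constant $I\ge0$, equilibria correspond to zeros of the convex function
\[
g_I(v)=c\,(F(v)+I)-bv .
\]
The saddle-node current is $\Isn=\max_v\,(bv/c-F(v))$, with $\Isn=\infty$ if $c=0$. For $0\le I<\Isn$, the set where $g_I<0$ is an interval $(v_-(I),v_+(I))$ with $v_-(I)\ge0$. It equals $(0,\infty)$ if $c=0$. If $c>0$, there is a saddle at $v_+$, and $v_-=v_+$ when $I=\Isn$. The equilibrium $E(I)$ at $v_-(I)$ has Jacobian determinant $-g_I'(v_-)>0$ and trace $F'(v_-)-c$. We call it a \emph{sink} when the trace is negative.

Put $\kappa=1+c$ and $u=v-w/\kappa$. By (A2) we can fix $m$ such that
\[
F(v)-(1+b/\kappa)v\ge-m\quad\text{and}\quad F(v)-\kappa v\ge-\kappa m\qquad\text{for all }v .
\]

\begin{lemma}\label{lem:spike}
Let $I(t)\ge0$. A solution that enters the half-plane $\Omega=\{u>m\}$ stays there, has $v'>0$ there, and spikes. Every other solution exists for all $t\ge0$. A spike occurs whenever
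\[
u(0)+\int_0^\infty e^{-t}I(t)\,dt>m .
\]
\end{lemma}

\begin{proof}
From \eqref{eq:model},
\begin{equation}\label{eq:u}
u'=u+F(v)-(1+b/\kappa)v+I\ \ge\ u-m+I .
\end{equation}
If $u(t_0)>m$, then $u$ increases from then on, and $v'\ge F(v)-\kappa v+\kappa u(t_0)$. This function of $v$ is positive and asymptotic to $F$ at $+\infty$, so $v$ blows up by (A2).

Suppose instead that $u\le m$ on a finite time interval. Then $w'\le bm+(b/\kappa-c)w$ bounds $w$, and hence $v$, from above. Next, $v'\ge\min F-w$ and $w\ge\kappa(v-m)$ bound both from below, so the solution continues.

Finally, \eqref{eq:u} says that $(e^{-t}(u-m))'\ge e^{-t}I$. Integrating gives the last assertion.
\end{proof}

\section{Post-Inhibitory Facilitation}\label{sec:PIF}

We attach to each state the current needed to fire from it, and follow this number as the neuron recovers from inhibition. For any input,
\begin{equation}\label{eq:w}
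(e^{ct}w')'=be^{ct}v' .
\end{equation}
For constant $I\ge0$, the velocity $s=v'=F(v)-w+I$ satisfies the Li\'enard equation $s'=(F'(v)-c)s+g_I(v)$. A point with $s=0$ is thus a \emph{peak} of $v$ if $g_I<0$ and a \emph{trough} if $g_I>0$. We call a maximal arc of an orbit with $s>0$ an \emph{upstroke}, and one with $s<0$ a \emph{downstroke}. Each is a graph over $v$, along which
\begin{equation}\label{eq:s}
\frac{ds}{dv}=F'(v)-c+\frac{g_I(v)}{s},\qquad\text{equivalently}\qquad \frac{dw}{dv}=\frac{bv-cw}{F(v)-w+I}.
\end{equation}
The word \emph{below} will mean at the same $v$ and smaller $w$.

The slope $ds/dv$ is bounded where $v$ is bounded and $|s|\ge1$. Hence an end of a stroke at finite $v$ is a peak, a trough or an equilibrium. If $c>0$, then $ds/dv\ge F'(v)-c$ on upstrokes for large $v$, so an upstroke with $v\to\infty$ spikes. Therefore, \emph{for $c>0$, an upstroke ends at a peak, tends to an equilibrium, or spikes.} In particular, it spikes if it reaches $v_+(I)$ or if $I>\Isn$.

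Let $\cD(I)$ be the union of the upstrokes for input $I$ that end in a spike. Define the \emph{threshold current} of a point $p$ by
\[
\Theta(p)=\inf\{I\ge0:\ p\in\cD(I)\}.
\]

\begin{lemma}\label{lem:theta}
For $0\le I\le J$,
\begin{equation}\label{eq:mono}
(v,w)\in\cD(I),\quad \tilde w\le w+J-I\quad\Longrightarrow\quad (v,\tilde w)\in\cD(J).
\end{equation}
The function $\Theta$ is finite, continuous, and positive on $\cA$. For $I>0$ we have $\cD(I)=\{\Theta<I\}$.
\end{lemma}

\begin{proof}
The second point in \eqref{eq:mono} starts with velocity $\tilde s\ge s$, and $g_J\ge g_I$. Scalar comparison in \eqref{eq:s} gives $\tilde s\ge s$ at all larger $v$. Hence $\int^\infty dv/\tilde s\le\int^\infty dv/s<\infty$, which proves \eqref{eq:mono}.

Since $(v,w-J)\in\Omega\subset\cD(0)$ for large $J$, $\Theta$ is finite. The condition $p\in\cD(I)$ says that the orbit reaches $\Omega$ with $v'>0$ throughout, so it is open in $(p,I)$. Thus $\cD(I)=\{\Theta<I\}$ for $I>0$, and $\Theta$ is upper semicontinuous.

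For lower semicontinuity, let $p_n\to p$ with $p_n\in\cD(I)$, and let $\eps>0$. The point $p-(0,\eps)$ has $s\ge\eps$, and its upstroke passes below $p_n$ for large $n$. By \eqref{eq:mono}, this upstroke spikes and $p\in\cD(I+\eps)$.

Finally, convergence to a sink persists under small changes of $I$, so $\Theta>0$ on $\cA$.
\end{proof}

We now recall the protocol of \cite{RST}. Starting at $O$, a current $I_{inh}<0$ is applied for a time $t_i>0$ and brings the neuron to a point $P=(v_P,w_P)$. We call the inhibition \emph{admissible} if $v'<0$ on $(0,t_i)$ and the trajectory, including $P$, lies in $\cA$. This holds for all small $t_i$. By \eqref{eq:w},
\begin{equation}\label{eq:P}
v_P<0,\qquad w_P<0,\qquad bv_P-cw_P<0 .
\end{equation}
In particular, $P$ lies on an upstroke for every $I\ge0$.

Restart the clock at $P$, and let $\Phi_0(t)=(v_0(t),w_0(t))$ be the solution from $P$ with zero input. The \emph{pulse} $(I,t_e,\delta)$ is the input equal to $I>0$ on $[t_e,t_e+\delta)$ and to $0$ at other times, applied with initial condition $P$.

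\medskip
\noindent\textbf{Definition} (\cite{RST})\textbf{.} PIF occurs if there are numbers $0<I_1<I_2$ with the following properties.
\begin{enumerate}
\item For $I_1<I<I_2$, there are a nonempty bounded open interval $\cT$ of positive times and numbers $\underline\delta(I,t_e)>0$ such that the pulse $(I,t_e,\delta)$ evokes a spike exactly when $t_e\in\cT$ and $\delta>\underline\delta(I,t_e)$.
\item For $I<I_1$, no pulse with $t_e>0$ evokes a spike.
\item For $I>I_2$, some pulse with $t_e=0$ evokes a spike.
\end{enumerate}

Theorem 3.1 of \cite{RST} asserts that (A1)--(A3) imply PIF for every admissible inhibition. To state the corrected version, call a spike \emph{direct} if $v'>0$ from time $t_e$ until the blow-up, with right derivatives at the switching times. Put
\[
\theta(t)=\Theta(\Phi_0(t)),\qquad \Ilo=\inf_{t\ge0}\theta(t),\qquad \Ihi=\theta(0),\qquad \cT(I)=\{t\ge0:\theta(t)<I\}.
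\]

\begin{theorem}\label{thm:PIF}
Assume (A1)--(A3) and fix an admissible inhibition.
\begin{enumerate}
\item[(a)] There are numbers $\underline\delta(I,t_e)>0$ such that the pulse $(I,t_e,\delta)$ evokes a direct spike exactly when $t_e\in\cT(I)$ and $\delta>\underline\delta(I,t_e)$.
\item[(b)] We have $0<\Ilo\le\Ihi<\infty$. The set $\cT(I)$ is empty for $I\le\Ilo$ and contains $0$ for $I>\Ihi$. For $\Ilo<I<\Ihi$ it is nonempty and open, with compact closure in $(0,\infty)$.
\item[(c)] We have $\Ilo<\Ihi$ if and only if $\Ilo<\Isn$. This is always the case if $b>c^2$, and in particular if $c=0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} When $\Ilo<\Isn$, this gives properties 1--3 for direct spikes, with an open set in place of the interval $\cT$. The conclusion persists for nearby $(I_{inh},t_i)$. Indeed, the proof uses only \eqref{eq:P} and $P\in\cA$, and these conditions, like $\Ilo<\Isn$, are open in $P$.

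\begin{proof}
\emph{Step 1: The effective delays.} By Lemma~\ref{lem:theta}, $\theta$ is continuous and positive on $[0,\infty]$, where $\theta(\infty)=\Theta(O)$. For $I>0$, the orbit of $P$ keeps $w<0$, and hence $v'>I$, as long as $v\le0$. Its upstroke therefore passes below $O$, and \eqref{eq:mono} gives $\theta(0)\le\theta(\infty)$. This proves (b).

\emph{Step 2: A short delay lowers the threshold.} Since $P$ lies on an upstroke, $\Ihi\le\Isn$. For (c) it thus suffices to prove $\Ilo<\Ihi$ when $\Ihi<\Isn$ or $b>c^2$. Let $\gamma$ be the upstroke through $P$ for the input $\Ihi$. By \eqref{eq:s} and \eqref{eq:P}, $\Phi_0$ has a smaller slope $dw/dv$ at $P$ than $\gamma$ has. So we can fix a small $t>0$ for which $p=\Phi_0(t)$ is below $\gamma$. We show that $\Theta(p)<\Ihi$.

Let $c=0$, and choose $h\in(0,\Ihi)$ with $p+(0,h)$ still below $\gamma$. For $I$ slightly larger than $\Ihi$, this point is below the spiking upstroke through $P$, so it lies in $\cD(I)$. When $c=0$, changing the input merely translates the flow in $w$. Hence $p\in\cD(I-h)$, and $\Theta(p)\le\Ihi-h$.

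Let $c>0$. The upstroke $\gamma$ does not spike, whereas the upstroke through $P$ for any larger input does. So $\gamma$ does not end at a peak, which would persist under perturbation. If $\Ihi<\Isn$, it does not tend to $E(\Ihi)$ either. An equilibrium with positive determinant that is approached without rotation is a sink, and convergence to it would also persist. Thus $\gamma$ tends to the equilibrium at $v_+$.

If $p\notin\cD(\Ihi)$, the velocities $s<\tilde s$ along $\gamma$ and along the upstroke through $p$ both tend to $0$ as $v\uparrow v_+$. But \eqref{eq:s} gives
\[
\frac{d}{dv}(\tilde s-s)=-\frac{g_{\Ihi}(v)}{s\tilde s}\,(\tilde s-s),\qquad
\frac{d}{dv}(\tilde s^2-s^2)=2(F'(v)-c)(\tilde s-s).
\]
If $\Ihi<\Isn$, the first derivative is positive just to the left of $v_+$. If $\Ihi=\Isn$ and $b>c^2$, the second is, because $F'(v_+)=b/c>c$. A positive increasing function cannot tend to $0$. So $p\in\cD(\Ihi)$, which proves (c).

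\emph{Step 3: The duration.} Let $z$ be the solution with constant input $I$ and $z(0)=\Phi_0(t_e)$. Since $\cD(0)\subset\cD(I)$, a direct spike requires $z(0)\in\cD(I)$, that is, $t_e\in\cT(I)$. Assume this. The pulse then evokes a direct spike exactly when $z$ has blown up by time $\delta$ or $z(\delta)\in\cD(0)$. This set of $\delta$ is open and nonempty by Lemma~\ref{lem:spike}, and it excludes small $\delta$ because $z(0)\in\cA$. It remains to show that $z$ cannot leave $\cD(0)$.

Let $z(\delta)$ lie on a spiking zero-input upstroke $\Gamma$, a graph over $(a,\infty)$. If $w'(\delta)\ge0$, then $w'>0$ afterwards by \eqref{eq:w}. Comparing slopes in \eqref{eq:s}, we see that $z$ stays on or below $\Gamma$, and hence in $\cD(0)$.

We finish by excluding $w'(\delta)<0$. In that case $w'<0$ on $[0,\delta]$, and the same comparison puts $z$ below $\Gamma$ at earlier times, as long as $v>a$. As $z(0)$ does not spike at zero input, $a\ge v_0(t_e)$. So $\Gamma$ starts at a trough or at the saddle, and either $a<0$ or $a\ge v_+(0)$.

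If $a<0$, then on its way to $O$ the solution $\Phi_0$ meets $v=a$ with $v'\ge0$. It continues on or below $\Gamma$ and spikes, which is impossible. If $a\ge v_+(0)$, then $c>0$. Since $\Phi_0$ tends to $O$, we have $v_0<v_+(0)$, and therefore $cw_0<bv_+(0)$, at all times. At $z(\delta)$ this gives $ba<bv<cw\le cw_0(t_e)<bv_+(0)$, again a contradiction. This proves (a).
\end{proof}

The next result gives conditions under which the word ``direct'' can be dropped.

\begin{proposition}\label{prop:direct}
In the setting of Theorem~\ref{thm:PIF}, suppose that for each constant input $J\in[0,\Ihi)$ the point $E(J)$ is a sink and there is no periodic orbit. Then every spike evoked by a pulse with $I<\Ihi$ is direct. If also $\Ilo<\Isn$, properties 1--3 therefore hold for all spikes, with the open set $\cT(I)$ in place of an interval.
\end{proposition}

\begin{proof}
Fix a constant input $J\in[0,\Ihi)$. A spiking orbit has no peak. Otherwise, follow it from its last peak, at $v=v_1$, until its final upstroke reaches $v=v_1$, and close this arc by a vertical segment. The enclosed region contains the past of the orbit, and its only equilibrium is the sink. The Poincar\'e--Bendixson theorem would then give a periodic orbit.

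So if a spiking orbit $\Gamma$ has a trough, its past is a single downstroke coming from the saddle or from $v=+\infty$. This downstroke and the trough lie in $H=\{w'<0\}$. Otherwise \eqref{eq:w} would bound $w'$ below by a positive constant at all sufficiently early times. That is incompatible both with coming from an equilibrium and with $w>F(v)+J\to\infty$ in backward time. If $c=0$, then $H=\{v<0\}$ and no such $\Gamma$ exists: every spiking orbit is a single upstroke.

Now suppose that the response $z$ to a pulse spikes, but not directly. Let $t_1\ge t_e$ be the last time with $v'\le0$, and let $J\in\{0,I\}$ be the input at that time. Since $v'$ can only jump downward after $t_e$, we have $v'(t_1)=0$. Since $\cD(0)\subset\cD(I)$, the point $z(t_1)$ is the trough of a spiking orbit $\Gamma$ for the input $J$. Thus $c>0$. In $H$, solutions are graphs over $w$, and scalar comparison shows that a solution with larger input that is to the right of another stays to its right.

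Let $J=0$. If $z$ remained in $H$ on $[0,t_1]$, then $v,w<0$ there and $v'(t_1)>0$. So $z$ last entered $H$ through the $w$-nullcline, at a point with $v'\le0$, hence lower than the zero-input saddle. It was then strictly to the right of $\Gamma$, and cannot reach $\Gamma$ at time $t_1$.

Let $J=I$, and put $a=v(t_1)$. As $\Phi_0$ tends to $O$, the Jordan curve theorem shows that its successive turns move inward. So it never passes below $P$, and never goes further right than on its first upstroke. Since $P\notin\cD(I)$, comparison in \eqref{eq:s} confines that upstroke to $v\le v_+(I)$. Hence $a\le v_0(t_e)\le v_+(I)$, and $g_I(a)>0$ forces $a<v_-(I)$.

The upstroke through $P$ for input $I$ covers $[v_P,v_-(I))$ and does not spike. By \eqref{eq:mono}, $a<v_P$ and $\Gamma$ passes below $P$. By \eqref{eq:P}, $\Gamma$ enters the quadrant $\{v\le v_P,\ w<w_P\}$ before it leaves $H$. So does $\Phi_0$, which is on $\Gamma$ at time $t_e$ and then stays to its left. As $w'<0$ on the top side of the quadrant, $\Phi_0$ can leave it only by passing below $P$, a contradiction.
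\end{proof}

Finally, we identify a case in which the original statement is true, and show that in general neither the open set nor the condition $\Ilo<\Isn$ can be avoided.

\begin{proposition}\label{prop:sharp}
Assume (A1)--(A3), and understand PIF exactly as in the Definition.
\begin{enumerate}
\item[(a)] If $c=0$ and $F'(0)^2\ge4b$, then PIF occurs for every admissible inhibition.
\item[(b)] If $c=0$, $F'(0)^2<4b$ and there is no periodic orbit, then for each $I_{inh}<0$ PIF fails for all small $t_i$.
\item[(c)] For $F(v)=v^2-v$, $b=c=4$ and any admissible inhibition with $I_{inh}\ge-1$, the set of delays at which a given amplitude can evoke a spike is empty or unbounded. So PIF fails, although (A1)--(A3) hold.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (a), choose $\lambda>0$ with $\lambda^2+F'(0)\lambda+b=0$. At zero input, $F(v)\ge F'(0)v$ gives $(w+\lambda v)'\ge-\lambda(w+\lambda v)$. An orbit that crosses $v=0$ with $w>0$ thus never crosses it again. Hence there is no periodic orbit, and $v_0$ changes sign at most twice.

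In cases (a) and (b), Proposition~\ref{prop:direct} now applies. Its proof shows that $\cD(0)$ is the whole spiking set, so $\cD(0)$ is invariant. By Lemma~\ref{lem:theta} and translation in $w$, we have $\cD(0)=\{w<W(v)\}$ and $\Theta=\max(w-W(v),0)$ for a continuous $W\le F$. The graph of $W$ is invariant and avoids $O$. It contains no peak or trough, where an orbit would fold over. So $W<F$ and $W'=bv/(F-W)$. Differentiating $\theta=w_0-W(v_0)$ gives
\[
\theta'=\frac{b\,v_0}{F(v_0)-W(v_0)}\,\theta .
\]
In case (a), $\theta$ therefore decreases, then increases, and then possibly decreases to $\theta(\infty)\ge\Ihi$. So $\cT(I)$ is an interval for $\Ilo<I<\Ihi$, which proves (a).

In case (b), let $-\mu\pm i\omega$ be the eigenvalues at $O$, and put $\eps=|I_{inh}|t_i$. Then $P=(-\eps,0)+o(\eps)$. Since $W'(0)=0$, linearization gives, for fixed $t$,
\[
\theta(t)-\theta(0)=-\eps\,(b/\omega)\,e^{-\mu t}\sin\omega t+o(\eps).
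\]
For small $\eps$ this is negative at $\omega t=\pi/2$ and $5\pi/2$, and positive at $\omega t=3\pi/2$. Thus $\cT(I)$ is disconnected for $I$ slightly less than $\Ihi$. Properties 2 and 3 force $(I_1,I_2)\supset(\Ilo,\Ihi)$, so property 1 fails.

In case (c), for any constant input, $\frac12(w')^2-4\int_0^vg_I$ has time derivative $-3(w')^2-g_I(v)^2$. So there is no periodic orbit, and (A1)--(A3) hold. The trapezoid $\{v\ge-1,\ |w|\le1,\ 2v-w\le1\}$ contains $O$ and is forward invariant whenever $|I(t)|\le1$. Indeed, $v'\ge0$ on its left side, $ww'\le0$ on its horizontal sides, and $(2v-w)'\le2v(v-1)\le0$ on its slanted side. So no pulse with $I\le1$ evokes a spike. For $I>1=\Isn$ every upstroke spikes, and $\Phi_0(t_e)$ lies on an upstroke for all large $t_e$.
\end{proof}

\noindent\textbf{Remark:} Part (b) applies to $F(v)=v^2-v$, $b=1$, $c=0$, where the vector field multiplied by $e^{-2w}$ has negative divergence. It also applies to the example $F(v)=v^4-v/2$, $b=2$, $c=0$ of \cite{RST}. This follows by rescaling from a result of \cite{LMP}: the system $x'=y-f(x)$, $y'=-x$ has no periodic orbit if $f$ is a polynomial whose odd part vanishes only at $0$.

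\section{Slope detection}\label{sec:slope}

The \emph{tent} input of amplitude $A>0$ and slope $\beta>0$ is
\[
I(t)=\max\bigl(A-|\beta t-A|,\,0\bigr).
\]
A steep tent delivers too little charge to fire the neuron, and a shallow one lets it follow the moving equilibrium. Between these extremes, Lemma~\ref{lem:spike} applies.

As in \cite{RST}, put $I_M=\infty$ if $c=0$, and $I_M=\min(\Isn,\ bv_c/c-F(v_c))$ if $c>0$, where $v_c$ is the (smallest) solution of $F'(v_c)=c$. Then $E(J)$ is a sink for $0\le J<I_M$. For $c=0$ this holds because $F'(0)<0$. For $c>0$ it holds because $g_J(v_c)<0$, so that $v_-(J)<v_c$.

\begin{theorem}\label{thm:slope}
Assume (A1)--(A3), and let $z$ be the solution of \eqref{eq:model} that starts at rest and is driven by the tent input.
\begin{enumerate}
\item[(i)] For every $A>0$, if $\beta$ is large enough, then $z$ exists for all $t\ge0$ and returns to rest.
\item[(ii)] For every $A<I_M$, the same holds if $\beta$ is small enough.
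\item[(iii)] If $\beta(1-e^{-A/\beta})^2>m$, then $z$ spikes. In particular, for every $A>3m$ it spikes for an open set of slopes containing $\beta=A$.
\end{enumerate}
\end{theorem}

This contains Theorem 4.1 of \cite{RST}. There, (i) is stated for $A<I_M$, (ii) carries a further upper bound on $A$, and the amplitude in (iii) is not explicit. For fixed $F$ and $b$, we can keep $m$ bounded as $c\to0$, while $I_M\to\infty$. So for small $c$ all three parts apply on a nonempty range $3m<A<I_M$.

\begin{proof}
By Gronwall's lemma, a small change of the input in $L^1$ changes a solution on a fixed time interval by at most a constant times its $L^1$ norm. The constant is uniform over a compact family of solutions.

\emph{Step 1: Large slopes.} For large $\beta$ the input is supported in $[0,1]$, and its integral $A^2/\beta$ tends to $0$. Hence $z(1)\to O$, so $z(1)\in\cA$ for large $\beta$.

\emph{Step 2: Small slopes.} For $J\in[0,A]$, the sinks $E(J)$ form a $C^1$ curve. Their Jacobians $M(J)$ form a compact family of matrices with spectra in the open left half-plane. Choose $\tau$ with $\|e^{\tau M(J)}\|\le1/4$ for all these $J$. The flow is $C^1$, so there is $r>0$ such that, for each $J$, the time-$\tau$ map for constant input $J$ sends the ball of radius $r$ about $E(J)$ into the ball of radius $r/2$. We take $r$ so small that the closed ball of radius $r$ about $O$ lies in $\cA$.

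Put $d_n=|z(n\tau)-E(I(n\tau))|$, so that $d_0=0$. During a time $\tau$, the input changes by at most $\beta\tau$. Hence there is $C$, independent of $n$ and of small $\beta$, such that
\[
d_n\le r\quad\Longrightarrow\quad z\text{ exists up to time }(n+1)\tau\ \text{ and }\ d_{n+1}\le r/2+C\beta .
\]
If $C\beta\le r/2$, then $d_n\le r$ for all $n$. Once the input has ended, this means that $z(n\tau)\in\cA$.

\emph{Step 3: Intermediate slopes.} We have $u(0)=0$ and
\[
\int_0^\infty e^{-t}I(t)\,dt=\beta\,(1-e^{-A/\beta})^2,
\]
so Lemma~\ref{lem:spike} gives the spike. For $\beta=A$, the right side equals $(1-e^{-1})^2A>A/3$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proofs rest on two scalar relations. Inequality \eqref{eq:u} bounds the effect of an arbitrary excitation from below, and equation \eqref{eq:s} makes upstrokes depend monotonically on the current. With the second, Theorem~\ref{thm:PIF} needs no construction of separatrices and no analysis of tangencies.

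The closest earlier work is \cite{RST}, to which the setting, the definition of PIF and the statement on slope detection are due. An invariant half-plane of spiking states already appears in its proof of slope detection. What we add is to integrate \eqref{eq:u} from the resting state, rather than to use it only on the boundary of that half-plane. Its authors also remarked, without proof, that their bound on the amplitude for small slopes could be relaxed. Their argument for PIF takes for granted that the threshold curve survives until it touches the recovering trajectory, and that it then cuts that trajectory only twice. Parts (c) and (b) of Proposition~\ref{prop:sharp} show that each of these can fail.

The explanation of PIF through a state-dependent threshold goes back to Dodla, Svirskis and Rinzel \cite{dodla}. The bifurcations and spiking regions of \eqref{eq:model} were studied by Touboul \cite{touboul} and by Touboul and Brette \cite{TB}, who also treat spiking orbits as graphs over $v$. That damped oscillations create several favorable times for a second pulse is familiar from Izhikevich's resonate-and-fire model \cite{izh}. Comparison of orbits of a Li\'enard equation is classical, and the Lyapunov function in Proposition~\ref{prop:sharp}(c) is of the kind used by Brayton and Moser \cite{BM}. Step 2 in section~\ref{sec:slope} is a form of the standard argument that solutions follow a slowly moving sink; see \cite{hopp,APW}. Recent rigorous work on Type III dynamics \cite{BBS} concerns a different model, with a dynamic threshold and periodic forcing.

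One case is left open. If periodic orbits are present, or if $E(I)$ loses stability below $\Ihi$, Theorem~\ref{thm:PIF} still describes the direct spikes. The neuron may then also fire after one or more subthreshold oscillations, and we have not determined which pulses cause such spikes.

\end{document}
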